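# The Smallest Gap between the Partition Function and the Bethe Partition Function for Strictly Negatively Correlated Real Stable Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathsf N$ be a bipartite standard factor graph (S-FG) with $n$ edges whose local functions come from multi-affine homogeneous real stable (MAHRS) polynomials. Assume that the sum-product algorithm (SPA) has a fixed point with positive messages. It is known that $Z(\mathsf N)\ge Z_B(\mathsf N)$. We ask how close to equality a large S-FG can come.

Call $\mathsf N$ **$\delta$-strict** if every node has degree at least three and any two edges at a node have covariance at most $-\delta<0$ under that node's belief. We prove the following.

1. Every $\delta$-strict S-FG satisfies $Z\ge c(\delta)\sqrt{n/\log n}\;Z_B$. No girth or expansion is assumed.
2. For every fixed connected strict S-FG, the **smallest** partition function of an $M$-cover is $\Theta\big(\sqrt{M/\log M}\big)\,Z_B^M$.
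3. If instead the correlated pairs at each node form a bipartite graph, this smallest value is $\Theta(1)\,Z_B^M$.

**Outline.** Sections 1–3 give an example, the setup and the results. Sections 4–7 prove the lower bound and Section 8 the upper bounds. Section 9 discusses future and related work.

## 1. An introductory example

There are $90$ binary $4\times4$ matrices with two ones in each row and column. The Bethe approximation of this number is $(9/4)^4\approx25.6$.

Now mark four cells in each row and column of an $M\times M$ array, and count the ways to select two marked cells in each row and column. The Bethe approximation is $(9/4)^M$ for every pattern of marks. One might expect a sufficiently tree-like pattern to make it accurate up to a constant. We show that the best pattern misses by a factor of order $\sqrt{M/\log M}$.

This behavior depends on the local functions. Join two nodes by four edges and give both the polynomial
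$$t\,(L_1L_2+L_3L_4)+(L_1+L_2)(L_3+L_4),\qquad 0<t\le2 .$$
It is real stable because its Hessian has only one positive eigenvalue. Uniform messages form an SPA fixed point, and the covariances at a node are $\frac{t-2}{4(t+2)}$ and $\frac{-t}{4(t+2)}$. For $t=1$, the simple $M$-covers are the patterns above.

- For every $t<2$, the smallest ratio $Z/Z_B$ among $M$-covers has order $\sqrt{M/\log M}$.
- For $t=2$, it stays bounded.

## 2. Setup

**Definition.**

1. The **S-FG** $\mathsf N$ is a bipartite multigraph with $n$ edges, a variable $x_e\in\{0,1\}$ on each edge, and a local function $f_v:\{0,1\}^{\partial v}\to\mathbb R_{\ge0}$ with support $\mathcal X_v$ at each node. Each polynomial $\sum_x f_v(x)\prod_eL_e^{x_e}$ is homogeneous and **real stable**, that is, nonzero when all $L_e$ have positive imaginary part.
2. The **global function** is $g=\prod_vf_v$, its support is $\mathcal C$, and $Z(\mathsf N)=\sum_xg(x)$.
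3. The **local marginal polytope** (LMP) consists of the families $\alpha$ of laws $\alpha_v$ on $\mathcal X_v$ that induce the same law $\alpha_e$ from both ends of each edge. With $H$ denoting entropy,
$$F_B(\alpha)=\sum_v\mathbb E_{\alpha_v}\log\frac{\alpha_v}{f_v}+\sum_eH(\alpha_e),\qquad Z_B(\mathsf N)=\exp\big(-\min_\alpha F_B(\alpha)\big).$$
4. Following [Huang and Vontobel, 2024], $\mathsf N$ is **typical** if the SPA has a fixed point with positive messages. We fix one. Its node belief $\beta_v$ is proportional to $f_v$ times the incoming messages, and its edge belief $\beta_e$ to the product of the two messages on $e$. These beliefs form a point $\beta$ of the LMP.
5. A typical S-FG is **$\delta$-strict** if all degrees are at least three and $\operatorname{Cov}_{\beta_v}(x_e,x_{e'})\le-\delta$ for all $v$ and all distinct $e,e'\in\partial v$. It is **strict** if this holds for some $\delta>0$.
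6. An **$M$-cover** has $M$ copies of each node and, for each edge, a perfect matching between the copies of its ends. We write $Z_{\min,M}(\mathsf N)$ for the smallest partition function of an $M$-cover.

**Remarks.**

- By homogeneity, $\operatorname{Var}_{\beta_v}(x_e)=-\sum_{e'\ne e}\operatorname{Cov}_{\beta_v}(x_e,x_{e'})$. So $\delta$-strictness bounds the degrees by $1+1/(4\delta)$ and the variances from below by $2\delta$.
- Consider a typical S-FG for positively weighted binary matrices with prescribed row and column sums. By Newton's inequalities, it is strict if every row and column has at least three allowed cells and a sum that is neither zero nor full.

## 3. Main results

### Known results

- $Z_B\le Z$ [Straszak and Vishnoi, 2019]; see also [Anari and Oveis Gharan, 2021].
- The LMP projects onto $\operatorname{conv}(\mathcal C)$, and in the typical case the SPA finds $Z_B$ [Huang and Vontobel, 2024].
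- $Z_B$ is the exponential growth rate of the *average* partition function of an $M$-cover [Vontobel, 2013].
- For perfect matchings of $d$-regular bipartite graphs with $2M$ vertices, $Z\ge Z_B$ is the bound of [Schrijver, 1998]. The bounds of [Voorhoeve, 1979] and [Gurvits, 2008] exceed it by factors depending only on $d$. Averaging gives multigraphs with $Z/Z_B=O(\sqrt M)$ [Schrijver and Valiant, 1980].

### New results

**Theorem 1.** For every $\delta>0$ there is $c>0$ such that every $\delta$-strict S-FG with $n$ edges satisfies
$$Z(\mathsf N)\ \ge\ c\,\sqrt{\frac n{\log n}}\;Z_B(\mathsf N).$$
More precisely, there is a law $\nu$ on $\mathcal C$ with edge marginals $\beta_e$ such that $\exp(\mathbb E_\nu\log g+H(\nu))$ is at least the right-hand side.

**Theorem 2.** If $\mathsf N$ is connected and strict, then for $M\ge2$, with constants depending on $\mathsf N$,
$$Z_{\min,M}(\mathsf N)=\Theta\Big(\sqrt{M/\log M}\Big)\,Z_B(\mathsf N)^M .$$

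**Theorem 3.** Let $\mathsf N$ be typical. Suppose that each $\partial v$ splits into two classes such that distinct edges in the same class are uncorrelated under $\beta_v$. Then $Z_{\min,M}(\mathsf N)=\Theta(1)\,Z_B(\mathsf N)^M$, with constants depending on $\mathsf N$.

**Corollary 4.**

1. Fix $d\ge3$ and $0<r<d$. As $M\to\infty$, the smallest number of $r$-factors in a $d$-regular bipartite graph with $2M$ vertices is
$$\Theta\Big(\sqrt{M/\log M}\Big)\Big[\tbinom dr^2\big(\tfrac rd\big)^r\big(1-\tfrac rd\big)^{d-r}\Big]^M .$$
2. A loopless multigraph with $n$ edges and even degrees $4\le d_v\le d$ has at least $c(d)\sqrt{n/\log n}\,\prod_v\binom{d_v}{d_v/2}2^{-d_v/2}$ Eulerian orientations.

### Main idea

We allow the two ends of each edge to disagree with probability of order $\epsilon$. As $\epsilon$ decreases, the gain over the Bethe approximation grows at a rate given by the correlation between the two ends of an edge through the rest of the graph. Homogeneity fixes the average correlation between two random edges. Log-concavity then forces the two ends of one edge to be, on average, nearly as correlated. The rate is therefore at least about $1/(2\epsilon)$ for $1/n\ll\epsilon\ll1/\log n$, and we integrate.

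## 4. Real stable polynomials and the Bethe free energy

A law on $\{0,1\}^{\mathcal A}$ is **strongly Rayleigh** (SR) if its generating polynomial is real stable. We use these standard facts [Lieb and Sokal, 1981; Güler, 1997; Brändén, 2007; Borcea et al., 2009].

- **(S1)** Products and real specializations of real stable polynomials are real stable or zero. For multi-affine polynomials, the same holds for real Möbius substitutions of positive determinant (after clearing denominators) and for complementing all monomials.
- **(S2)** If $q$ and $P$ are real stable, then $q(\partial)P$ is real stable or zero. A nonzero real polynomial $A+Bz+Cz'+Dzz'$ is stable exactly when $BC\ge AD$.
- **(S3)** Distinct variables have nonpositive covariance under an SR law.
- **(S4)** A real stable polynomial with nonnegative coefficients is log-concave on the positive orthant.

We write $D(\cdot\|\cdot)$ for relative entropy. The first lemma is a quantitative form of the convexity studied in [Huang and Vontobel, 2024].

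**Lemma 5.** If $\mathsf N$ is typical, then $\beta$ minimizes $F_B$, and
$$\frac{g(x)}{Z_B}=\frac{\prod_v\beta_v(x_{\partial v})}{\prod_e\beta_e(x_e)} .\tag{1}$$
If $\mathsf N$ is strict, then $F_B(\alpha)-F_B(\beta)\ge c(\mathsf N)\|\alpha-\beta\|^2$ on the LMP.

*Proof.* Cancelling the messages gives (1) with some constant $Z_0$ in place of $Z_B$. It also gives
$$F_B(\alpha)=-\log Z_0+\sum_vb_v,\qquad b_v=D(\alpha_v\|\beta_v)-\tfrac12\sum_{e\in\partial v}D(\alpha_e\|\beta_e).$$
Let $\underline b_v(u)$ be the minimum of $b_v$ over laws with mean vector $u$. This function and its gradient vanish at the mean $u_0$ of $\beta_v$.

In the relative interior of its domain, the minimizer is an exponential tilt of $\beta_v$, hence homogeneous and SR. Its covariance matrix $\Sigma$, with diagonal part $\Sigma_0$, therefore satisfies
$$t^T\Sigma t=\sum_{e<e'}|\Sigma_{ee'}|(t_e-t_{e'})^2,\qquad t^T(2\Sigma_0-\Sigma)t=\sum_{e<e'}|\Sigma_{ee'}|(t_e+t_{e'})^2 .\tag{2}$$
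The second derivative of $\underline b_v$ in direction $\Sigma t$ is $t^T\Sigma t-\frac12t^T\Sigma\Sigma_0^{-1}\Sigma t$. It is nonnegative because $0\preceq\Sigma\preceq2\Sigma_0$. Hence $b_v\ge0$ and $Z_0=Z_B$.

In the strict case $\Sigma\prec2\Sigma_0$ at $u_0$, so convexity gives $b_v\ge c\|u-u_0\|^2$. Also $b_v\ge D(\alpha_v\|\beta_v)-C\|u-u_0\|^2$. Combine these two bounds with Pinsker's inequality. ∎

Fixed points lift to covers. So every $M$-cover of a typical S-FG has Bethe partition function $Z_B^M$ and inherits $\delta$-strictness.

**Lemma 6.** Let $P$ be multi-affine and real stable with $P(0)=1$. Let $B$ be a set of at most $d$ variables, let $w$ be any variable, and put $E=(\partial_wP)(0)\,P-\partial_wP$. Restrict $P$ and $E$ to $B$ by setting the other variables to zero. Then the linear coefficients $i_b$ of $E$ are nonnegative.

If the restricted $P$ has coefficients $O(\theta)$ in degrees one and two, where $0\le\theta\le1$, then:

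1. its coefficients of degree $j$ are $O_d(\theta^{j/2})$;
2. the nonlinear coefficients of $E$ are $O_d\big(\sqrt\theta\sum_bi_b\big)$.

*Proof.* For $y\in(0,1]^B$ we have $P(ty)=\prod_{j=1}^d(1-\lambda_jt)$ with real $\lambda_j$. Stability gives $\operatorname{Im}(\partial_wP/P)\le0$ when all variables lie in the upper half-plane. By continuity, the real rational function $E(ty)/P(ty)$ has nonnegative imaginary part for $\operatorname{Im}t>0$. It vanishes at $0$, so it equals $\sum_{j=0}^dm_jt/(1-\lambda_jt)$ with $m_j\ge0$ and $\lambda_0=0$. Thus
$$E(ty)=\sum_jm_jt\prod_{l\ne j}(1-\lambda_lt),\qquad\sum_jm_j=\sum_bi_by_b .$$
This shows $i_b\ge0$. Under the extra hypothesis $\sum_j\lambda_j^2=O(\theta)$. So the homogeneous parts of $P$ and $E$ obey the stated bounds on the unit cube, and hence so do their coefficients. ∎

## 5. Relaxing the edges

In Sections 5–7, implied constants depend only on $\delta$.

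### Half-edges

Split each edge into half-edges, $e=\{a,\bar a\}$, and let $\partial v$ now denote the half-edges at $v$. Give the nodes independent local configurations with laws $\beta_v$. Put $X_a=x_e$ at left nodes and $X_a=1-x_e$ at right nodes. The resulting law $\mu=\bigotimes_v\mu_v$ is SR, each $\mu_v$ is homogeneous, and the means $p_a=\mathbb E_\mu X_a$ satisfy $p_a+p_{\bar a}=1$.

The two ends of $e$ agree when $X_a+X_{\bar a}=1$. Since the LMP projects onto $\operatorname{conv}(\mathcal C)$, there is a law $\nu_0\ll\mu$ with means $p$ under which all edges agree. From here to the end of Section 7, we use bipartiteness only through the absence of loops.

**Definition.**

1. $\pi_e=\pi_a=p_ap_{\bar a}$, $\ \xi_a=(X_a-p_a)/\pi_a$, and $\kappa_e=-\pi_e\xi_a\xi_{\bar a}$.
2. $\tau_e^\epsilon$ is the law of $(X_a,X_{\bar a})$ with means $p_a,p_{\bar a}$ and mass $\epsilon\pi_e$ on each of $(0,0)$ and $(1,1)$. Thus $\tau_e^1$ is the product law and $\tau_e^\epsilon=(1+(1-\epsilon)\kappa_e)\tau_e^1$.
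3. For a positive function $\varphi$ on $\{0,1\}^2$, $\operatorname{cr}(\varphi)=\log\frac{\varphi(1,0)\varphi(0,1)}{\varphi(0,0)\varphi(1,1)}$.
4. For $\boldsymbol\epsilon=(\epsilon_e)$ with entries in $[0,1]$, $\mathcal P(\boldsymbol\epsilon)$ is the set of laws $\nu\ll\mu$ with means $p$ and $\mathbb E_\nu X_aX_{\bar a}\le\epsilon_e\pi_e$ for all $e$. The last condition is equivalent to $\mathbb E_\nu\kappa_e\ge1-\epsilon_e$.
5. The **gain** is
$$\Phi(\boldsymbol\epsilon)=\sum_eD(\tau_e^{\epsilon_e}\|\tau_e^1)-\min_{\nu\in\mathcal P(\boldsymbol\epsilon)}D(\nu\|\mu).$$
6. A positive vector $\boldsymbol\epsilon$ is **admissible** if some law in $\mathcal P(\boldsymbol\epsilon)$ has the same support as $\mu$.

Mixing $\nu_0$ with $\mu$ shows that all positive vectors are admissible. By (1), the minimizer $\nu$ at $\boldsymbol\epsilon=\mathbf 0$ satisfies
$$\log Z\ \ge\ \mathbb E_\nu\log g+H(\nu)=\log Z_B+\Phi(\mathbf 0).\tag{3}$$

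The next two lemmas hold for any SR law $\mu$ with a family of disjoint pairs $e=\{a,\bar a\}$ whose marginals are the product laws $\tau_e^1$. Unpaired variables are allowed.

We regard functions of $X$ as multi-affine polynomials and define, for real $r$,
$$R_a^r\varphi=(X_a-r)\,\varphi|_{X_a=r}.$$

**Lemma 7.** Let $\psi$ be a product of positive functions of disjoint sets of one or two variables, where each two-variable factor has $\operatorname{cr}\ge0$. For all real numbers $r_a$, the polynomial $\mathbb E_\mu\big[\prod_a(1+z_aR_a^{r_a})\psi\big]$ is real stable. Under the law proportional to $\mu\psi$, the variables that occur in no two-variable factor are jointly SR.

*Proof.* By (S1), $P(z)=\mathbb E_\mu\prod_a(1+z_a(X_a-r_a))$ is real stable. Write $\psi=q(X-r)$. Each factor of $q$ is real stable by (S2), because $BC-AD$ has the sign of $\operatorname{cr}$. The polynomial in the statement equals $q(\partial)P$, as one checks variable by variable, and it is positive at $0$. So it is real stable.

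For the last claim take $r=0$, and set $z_a=0$ on the two-variable factors. The result is the required generating polynomial, up to a constant and increasing affine changes of variables. ∎

**Lemma 8.** For admissible $\boldsymbol\epsilon$, the minimizer has the form
$$\nu\propto\mu\,\exp\Big(\sum_ah_aX_a-\sum_e\lambda_eX_aX_{\bar a}\Big),\qquad\lambda_e\ge0,$$
and its marginal $\nu_e$ equals $\tau_e^{\epsilon_e}$ whenever $\lambda_e>0$. The numbers $\gamma_e=\operatorname{cr}(\tau_e^{\epsilon_e})-\lambda_e$ are nonnegative, and
$$\Phi(\boldsymbol\epsilon')\le\Phi(\boldsymbol\epsilon)-\sum_e\pi_e\gamma_e(\epsilon'_e-\epsilon_e)+o(\|\boldsymbol\epsilon'-\boldsymbol\epsilon\|).\tag{4}$$
Moreover, $\Phi(\boldsymbol\epsilon)\ge\Phi(\boldsymbol\epsilon')\ge0$ for $\boldsymbol\epsilon\le\boldsymbol\epsilon'\le\mathbf 1$.

*Proof.* The first sentence states the Karush–Kuhn–Tucker conditions. They apply because the constraints are affine and a feasible law of full support exists.

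Put $\psi_e=\exp(h_aX_a+h_{\bar a}X_{\bar a}-\lambda_eX_aX_{\bar a})$. Lemma 7 with $\psi_e$ omitted, together with (S3), gives $\operatorname{cr}(\nu_e/\psi_e)\ge0$. This is $\gamma_e\ge0$ if $\lambda_e>0$, and the case $\lambda_e=0$ is immediate.

For $\nu'\in\mathcal P(\boldsymbol\epsilon')$,
$$D(\nu'\|\mu)\ge\mathbb E_{\nu'}\log\frac\nu\mu\ge D(\nu\|\mu)-\sum_e\pi_e\lambda_e(\epsilon'_e-\epsilon_e).$$
Since $\frac d{d\epsilon}D(\tau_e^\epsilon\|\tau_e^1)=-\pi_e\operatorname{cr}(\tau_e^\epsilon)$, this gives (4).

The minimum in the definition of $\Phi$ is convex and lower semicontinuous in $\boldsymbol\epsilon$, hence continuous on segments where it is finite. Monotonicity now follows from (4), and $\Phi(\mathbf 1)=0$. ∎

The same continuity extends monotonicity to $\boldsymbol\epsilon=\mathbf 0$ for our S-FG.

### Reduction to one estimate

For a set $S$ of nodes, call an edge and its half-edges **dead** if the edge touches $S$, and **live** otherwise. Let $\epsilon^S$ be the vector equal to $1$ on dead edges and to $\epsilon$ on live edges. Put
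$$m=\epsilon n,\qquad\theta=m^{-2/3},\qquad\omega=\epsilon+\sqrt\theta,\qquad\Xi=(\omega\log m)^{1/3}.$$

**Proposition 9.** Suppose that $m\ge3$, that $\Xi$ is sufficiently small in terms of $\delta$, that $|S|\le1/\theta$, and that
$$\Phi(\epsilon^S)-\Phi(\epsilon^{S\cup\{v\}})\le\theta\quad\text{for every node }v.\tag{5}$$
Then, at $\epsilon^S$,
$$\sum_{e\text{ live}}\pi_e\gamma_e\ge\frac{1-O(\Xi)}{2\epsilon}.$$

*Proof of Theorem 1, assuming Proposition 9.* The function
$$\Psi(\epsilon)=\min_S\big\{\Phi(\epsilon^S)+(\epsilon n)^{-2/3}|S|\big\}$$
is continuous and lies between $0$ and $\Phi(\mathbf 0)$. Let $A$ be a large constant and let $A/n\le\epsilon\le1/(A\log n)$. Then $\Xi^3\le\epsilon\log n+m^{-1/3}\log m$ is small.

A minimizing set $S$ satisfies (5). By (4), the upper right derivative of $\Psi$ is at most
$$-\sum_{e\text{ live}}\pi_e\gamma_e-\frac{2\theta|S|}{3\epsilon}\ \le\ -\frac{1-O(\Xi)}{2\epsilon}.$$
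Here we use the second term if $\theta|S|>1$, and Proposition 9 otherwise. The integral of $\Xi/\epsilon$ over our interval is $O(1)$. Hence $\Phi(\mathbf 0)\ge\frac12\log(n/\log n)-O(1)$. If the interval is empty, the same bound follows from $\Phi(\mathbf 0)\ge0$. Now apply (3). ∎

## 6. Correlations in the relaxed model

Assume the hypotheses of Proposition 9. Let $\nu\propto\mu\psi$, with $\psi=\prod_e\psi_e$, be the minimizer at $\epsilon^S=(\epsilon_e)$, and put $s=1-\epsilon$. On dead edges, $\gamma_e\ge0$ forces $\lambda_e=0$. So each node of $S$ is independent of the rest, and $\nu_e=\tau_e^1$ on dead edges.

For a node $v$, let $\Lambda$ be its set of live half-edges and $\bar\Lambda$ the set of their partners. The **cavity law** at $v$ is the law of $X_{\bar\Lambda}$ when the factors of the live edges at $v$ are omitted from $\mu\psi$. Let $\mathsf H_0$ be the product law on $\bar\Lambda$ with means $p$.

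**Lemma 10.** The fields $h_a$ can be chosen, and the factors $\psi_e$ rescaled, so that on every edge
$$\nu_e=\tau_e^{\epsilon_e},\qquad\psi_e=(1+O(\theta))\big(1+(1-\epsilon_e)\kappa_e\big),$$
and every cavity law equals $(1+O(\theta))\mathsf H_0$. The estimates hold pointwise.

*Proof.* **Step 1: a small system.** Fix $v$. Define a law $\sigma$ by removing from the exponent of $\nu$ all terms that involve $\partial v$, and then replacing the fields on $\bar\Lambda$ by fields $h'$ that restore the means $p$ there. Such fields exist because the marginal of $\nu$ on $\bar\Lambda$ has these means and the same support.

The marginal of $\sigma$ on $\partial v\cup\bar\Lambda$ is a product $\mu'=\mu_v\otimes\mathsf H$, which is SR by Lemma 7. Let $\Phi'$ be its gain, with pairs $\{b,\bar b\}$ for $b\in\Lambda$. The density $\nu/\sigma$ depends only on these variables, and the marginal of $\nu$ satisfies the optimality conditions for $\Phi'(\epsilon\mathbf 1)$.

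For $\tilde\nu\in\mathcal P(\epsilon^{S\cup\{v\}})$, complementary slackness gives
$$D(\tilde\nu\|\mu)\ge\mathbb E_{\tilde\nu}\log\frac\sigma\mu\ge\mathbb E_\nu\log\frac\sigma\mu=D(\nu\|\mu)-D(\nu\|\sigma).$$
Together with (5), this yields $\Phi'(\epsilon\mathbf 1)\le\theta$.

**Step 2: $\mathsf H$ is nearly a product.** Write $\kappa_b=\kappa_{\{b,\bar b\}}$. For distinct $b,b'\in\Lambda$ put
$$\varrho_{bb'}=\mathbb E_{\mu'}\kappa_b\kappa_{b'}=\frac{\operatorname{Cov}_{\mu_v}(X_b,X_{b'})\operatorname{Cov}_{\mathsf H}(X_{\bar b},X_{\bar b'})}{\pi_b\pi_{b'}}\in[0,1].$$
Let $\varrho$ be the largest of these numbers; if $|\Lambda|\le1$, this step is trivial. By strictness, all covariances of $\mathsf H$ are $O(\varrho)$.

Suppose that $b,b'$ attain $\varrho$. For small $t>0$, the law $\big(1+\frac t{1+\varrho}(\kappa_b+\kappa_{b'})\big)\mu'$ is feasible for the parameters $1-t$ on these two pairs and $1$ on the others. By monotonicity,
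$$\theta\ge t^2-\frac{t^2}{1+\varrho}-O(t^3).$$
Taking $t$ to be a small multiple of $\varrho$ gives $\varrho=O(\theta^{1/3})$.

Now apply Lemma 6 to $\mathbb E_{\mathsf H}\prod_b(1+z_b\xi_{\bar b})$. It gives
$$\frac{\mathsf H}{\mathsf H_0}=1+\sum_{b<b'}\operatorname{Cov}_{\mathsf H}(X_{\bar b},X_{\bar b'})\,\xi_{\bar b}\xi_{\bar b'}+O(\varrho^{3/2}).$$
The law $\nu'=(\mu_v\otimes\mathsf H_0)\prod_{b\in\Lambda}(1+s\kappa_b)$ has means $p$ and pair marginals $\tau^\epsilon$. Therefore
$$\theta\ge\Phi'(\epsilon\mathbf 1)\ge\mathbb E_{\nu'}\log\frac{\mathsf H}{\mathsf H_0}=s^2\sum_{b<b'}\varrho_{bb'}-O(\varrho^{3/2}).$$
Since $\varrho$ is small, $\varrho=O(\theta)$ and $\mathsf H=(1+O(\theta))\mathsf H_0$.

**Step 3: the fields.** In the marginal of $\nu$ on $\partial v\cup\bar\Lambda$, replace $\mathsf H$ by $\mathsf H_0$. This changes all probabilities by factors $1+O(\theta)$. The law of $X_{\partial v}$ becomes a tilt $\mu_v\exp(\sum_bt_bX_b)$, suitably normalized, with means $p+O(\theta)$.

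The log-partition function of this tilt is convex and has bounded third derivatives. By (2), its Hessian at $0$ is uniformly positive on the complement of the constant vectors. Hence $t$ is within $O(\theta)$ of a constant vector. By homogeneity, we may subtract this constant from all $h_b$, $b\in\partial v$, without changing $\nu$. Then $t=O(\theta)$.

Computing the pair marginal of a live edge $e=\{b,\bar b\}$ at $v$ now gives
$$\psi_e\,\tau_e^1/\nu_e\ \propto\ (1+O(\theta))\,e^{h'_{\bar b}X_{\bar b}} .$$
For dead edges the same holds with $h_{\bar b}$ in place of $h'_{\bar b}$. Shifts at other nodes change both sides equally, so we may shift at every node.

Applying the relation from both ends of $e$ shows that $\psi_e\tau_e^1/\nu_e$ is constant up to a factor $1+O(\theta)$. In particular $h'=O(\theta)$, which proves the claim about cavity laws. On live edges $\lambda_e=\operatorname{cr}(\nu_e)+O(\theta)>0$, so $\nu_e=\tau_e^\epsilon$. ∎

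**Definition.** For linear operators $R,R'$ on functions of $X$, put
$$\langle R\rangle=\frac{\mathbb E_\mu[R\psi]}{\mathbb E_\mu\psi},\qquad\Gamma(R,R')=\langle R\rangle\langle R'\rangle-\langle RR'\rangle .$$

1. $T_a=R_a^{p_a}/\pi_a$ and $G_{ab}=\Gamma(T_a,T_b)$.
2. $\tilde G_{ab}=G_{ab}+\mathbf 1[a=\bar b]/\pi_a$ if $a$ and $b$ are live, and $\tilde G_{ab}=0$ otherwise.
3. For each live edge choose one $a\in e$. Put $U_e=R_a^0/p_a$ and $\Gamma_{ef}=\Gamma(U_e,U_f)$.
4. For distinct $a,b\in\partial v$, put $K_{ab}=-\operatorname{Cov}_{\mu_v}(X_a,X_b)/\pi_a$, and put $K_{aa}=0$.

The matrix $K$ is stochastic, $\pi_aK_{ab}=\pi_bK_{ba}$, and $4\delta\le K_{ab}\le1-4\delta$ for $a\ne b$. Since $T_a^2=0$, the matrix $G$ is minus the Hessian at $0$ of $\log F$, where $F(z)=\langle\prod_a(1+z_aT_a)\rangle$.

**Lemma 11.**

1. $G$ is symmetric and nonnegative, $G_{aa}=O(\theta^2)$, and $G_{a\bar a}=O(\theta)$. On live edges, $\gamma_e=G_{a\bar a}+O(\theta^2)$.
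2. For every half-edge $w$, we have $\sum_e\epsilon_e\pi_e\sum_{a\in e}G_{wa}=1+O(\omega)$.
3. The matrix $(\Gamma_{ef})$ is positive semidefinite, $\Gamma_{ee}=1+O(\theta)$, and for $e\ne f$,
$$\Gamma_{ef}=(1+O(\omega))\sum_{a\in e,\,b\in f}p_{\bar a}p_{\bar b}G_{ab}.$$
In particular, all entries of $\Gamma$ and $\tilde G$ are nonnegative and $O(1)$.
4. For live $w$ and live $a\in\partial v$,
$$G_{wa}=\sum_{b\in\partial v}\big(K_{ab}+O(\omega)\big)\tilde G_{w\bar b}.$$

*Proof.* **Part 1.** Nonnegativity follows from Lemmas 6 and 7. By Lemma 10, $\nu_e/\psi_e=(1+u)\tau_e^1$ with $u=O(\theta)$. If an operator $R'$ replaces the factor $\psi_e$ by a function $\varphi(X_a,X_{\bar a})$, then
$$\langle R'\rangle=\mathbb E_{\tau_e^1}[(1+u)\varphi].\tag{6}$$
Up to errors $O(\theta)$,
$$\big(\psi_e,\ T_a\psi_e,\ T_{\bar a}\psi_e,\ T_aT_{\bar a}\psi_e\big)=\big(1+(1-\epsilon_e)\kappa_e,\ \xi_a,\ \xi_{\bar a},\ \xi_a\xi_{\bar a}\big),\tag{7}$$
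and the last function is an exact multiple of $\xi_a\xi_{\bar a}$. Thus $\langle T_a\rangle=O(\theta)$ and
$$G_{a\bar a}=-\mathbb E_{\tau_e^1}[u\xi_a\xi_{\bar a}]+O(\theta^2)=\operatorname{cr}(1+u)+O(\theta^2)=\gamma_e+O(\theta^2).$$

**An expansion.** Let $R$ be an operator $T_w$ or $U_f$ on an edge other than $e$. Apply Lemma 6 to $\langle(1+z_aT_a)(1+z_{\bar a}T_{\bar a})(1+zR)\rangle$. It gives
$$\Gamma(R,T_aT_{\bar a})=O(\sqrt\theta)\big(\Gamma(R,T_a)+\Gamma(R,T_{\bar a})\big),$$
where both summands are nonnegative. Expanding $\varphi$ in the basis (7), we obtain
$$\Gamma(R,R')=\sum_{a\in e}\Big(\mathbb E_{\tau_e^1}[(X_a-p_a)\varphi]+O\big(\sqrt\theta\,\|\varphi\|_\infty\big)\Big)\Gamma(R,T_a).\tag{8}$$

**Part 2.** Let $Q_e$ be multiplication by $X_a+X_{\bar a}-1$. Then $\langle Q_e\rangle=0$, and homogeneity gives $\sum_e\langle Q_eT_w\rangle=0$. By (6), the edge containing $w$ contributes $1+O(\theta)$. On any other edge, $Q_e\psi_e=(1+O(\theta))\epsilon_e(X_a+X_{\bar a}-1)$. By (8), that edge contributes $-(1+O(\sqrt\theta))\epsilon_e\pi_e\sum_{a\in e}G_{wa}$. In the claimed sum, the edge containing $w$ adds only $O(\theta)$, by Part 1.

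**Part 3.** The polynomial $\langle\prod_e(1+z_eU_e)\rangle$ is real stable and has nonnegative coefficients. By (S4), $\Gamma$ is positive semidefinite. We have
$$U_e\psi_e=\frac{X_a}{p_a}(1+sp_a\xi_{\bar a})+O(\theta).$$
So (6) gives $\Gamma_{ee}=\langle U_e\rangle^2=1+O(\theta)$. The two coefficients in (8) are $p_{\bar a}+O(\omega)$ and $p_a+O(\omega)$. Apply (8) first on $e$ and then on $f$. Boundedness follows from $\Gamma_{ef}^2\le\Gamma_{ee}\Gamma_{ff}$.

**Part 4.** Put $P_v=\mathbb E_{\mu_v}\prod_{b\in\partial v}(1+z_b\xi_b)$. It has no linear terms, and its coefficient of $z_az_b$ is $-K_{ab}/\pi_b$.

As in Lemma 7, $F$ is obtained from the product of these polynomials by one differential operator for each edge. Up to a scalar, we can therefore write $F=\mathcal Q[P_vP]$, where:

- $P$ is real stable in the variables outside $\partial v$, with $P(0)=1$. It collects the other nodes, the edges not at $v$, and the outer factors of the dead edges at $v$.
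- $\mathcal Q$ differentiates only in $\partial v\cup\bar\Lambda$, and equals $\prod_{b\in\Lambda}(1-s\pi_b\partial_b\partial_{\bar b})$ up to $O(\theta)$ in each coefficient.

By the estimate on cavity laws, $P=1+O(\theta)$ coefficientwise when restricted to $\bar\Lambda$. So $F=P_v+O(\theta)$ when restricted to $\partial v\cup\bar\Lambda$. For $w\in\partial v$, this gives $G_{wa}=K_{aw}/\pi_w+O(\theta)$ and $G_{w\bar b}=O(\theta)$ for $b\in\Lambda$, which proves the claim in that case.

For $w\notin\partial v$, Lemma 6 gives, on $\bar\Lambda$,
$$E:=(\partial_wP)(0)P-\partial_wP=\sum_{b\in\Lambda}i_bz_{\bar b}+O(\sqrt\theta\,I),\qquad I=\sum_bi_b,\quad i_b\ge0.$$
Up to an additive constant, $-\partial_w\log F=\mathcal Q[P_vE]/F$, and
$$\mathcal Q[P_vE]=\sum_{b\in\Lambda}i_b\big(z_{\bar b}P_v-s\pi_b\partial_bP_v\big)+O(\sqrt\theta\,I).$$
Differentiating at $0$ gives
$$G_{w\bar b}=i_b+O(\sqrt\theta\,I),\qquad G_{wa}=s\sum_{b\in\Lambda}K_{ab}i_b+O(\sqrt\theta\,I).$$
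In particular $I\le2\sum_{b\in\Lambda}G_{w\bar b}$, and the claim follows. ∎

## 7. A non-backtracking walk and the proof of Proposition 9

Let $(a_t)$ be the Markov chain on all half-edges that moves from $a\in\partial v$ to $\bar b$, for $b\in\partial v$, with probability $W(a,\bar b)=K_{ab}$. We run it in the stationary law $\hat\pi_a=\pi_a/(2\Pi)$, where $\Pi=\sum_e\pi_e$. The **reversed** chain $(\bar a_{-t})$ has the same law. Put
$$\eta=\frac1{2\epsilon\Pi}=\Theta(1/m),\qquad\bar G=\sum_{a\text{ live}}\hat\pi_aG_{a\bar a},\qquad k=\lceil\Xi/\omega\rceil .$$
Since $\theta^2=O(\omega\eta)$, Lemma 11(1) reduces Proposition 9 to
$$\bar G\ge(1-O(\Xi))\,\eta.\tag{9}$$
We may assume $\bar G\le\eta$. We use the following estimates repeatedly.

- $k\omega=O(\Xi)$, $\ \log m\le k\Xi^2$, and $k\le m$. In particular, $(1-3\delta)^k=O(\eta)$.
- The walk meets a dead edge within $8k$ steps with probability $O(k|S|/n)=O(\Xi)$.
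- By Lemma 11(2), $\sum_w\hat\pi_w\tilde G_{wx}=O(\eta)$ for every $x$.
- Let $\mathcal M$ be a sum of at most $8k$ martingale differences bounded by $2$, and let $0\le V=O(1)$. Azuma's inequality at level $C\sqrt{k\log m}$ gives
$$\mathbb E[V|\mathcal M|]=O\big(k\Xi\,\mathbb EV+m^{-9}\big).\tag{10}$$

For vectors indexed by live edges, write $[\rho,\rho']=\rho^T\Gamma\rho'$. Let $\zeta_e=\pi_e/\Pi$. Steps 1–2 show that $[\zeta,\zeta]$ is close to $\eta$. Steps 3–4 bound it above in terms of $\bar G$.

### Step 1. Correlations lose their direction along the walk

Let $w$ be $a_0$, or $\bar a_0$, or an independent sample from $\hat\pi$. Let $\mathcal F_t$ be generated by $w,a_0,\dots,a_t$, and let $\chi_t$ indicate that all these half-edges are live. Define
$$Y_t=\chi_t\tilde G_{wa_t},\qquad Y'_t=\chi_t\tilde G_{w\bar a_t},\qquad\Delta_t=|Y_t-Y'_t|,$$
$$\bar Y_t=\mathbb E[Y_{t+1}\mid\mathcal F_t],\qquad J_t=\chi_t\mathbf 1[w\in\{a_t,\bar a_t\}].$$
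Let $\operatorname{osc}_t$ be the difference between the largest and smallest possible values of $Y_{t+1}$ given $\mathcal F_t$. All nonzero transition probabilities are at least $4\delta$. So these values are $O(\bar Y_t)$, and $\operatorname{osc}_t=O\big(\mathbb E[\,|Y_{t+1}-\bar Y_t|\mid\mathcal F_t]\big)$.

Lemma 11(4) at $a=a_t$ gives
$$Y_t-\chi_t\mathbf 1[w=\bar a_t]/\pi_{a_t}=\bar Y_t+O(\omega)(\bar Y_t+Y'_t).\tag{11}$$
If $\chi_{t+1}=1$ and $a_{t+1}=\bar b$, the same lemma at $b$ gives
$$Y'_{t+1}=K_{ba}Y'_t+(1-K_{ba})Y_{t+1}+O\big(\operatorname{osc}_t+\mathbf 1[w=a_{t+1}]+\omega(\bar Y_t+Y'_t)\big).\tag{12}$$
By (11), $Y'_t=O(\Delta_t+\bar Y_t+J_t)$. Combining (11) and (12) therefore yields
$$\Delta_{t+1}\le(1-3\delta)\Delta_t+O\big(\operatorname{osc}_t+J_t+J_{t+1}+\omega\bar Y_t\big).\tag{13}$$
This is trivially true when $\chi_{t+1}=0$.

**Claim.** If $\mathbb EY_t$ and $\mathbb EY'_t$ are $O(\eta)$ for $1\le t\le8k$, and $\sum_{t=1}^{8k}\mathbb EJ_t=O(\eta)$, then
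$$\sum_{t=1}^{8k-1}\mathbb E(\operatorname{osc}_t+\Delta_t)=O(k\Xi\eta).\tag{14}$$

To prove this, let $d_t$ be the sign of $Y_{t+1}-\bar Y_t$ minus its conditional mean given $\mathcal F_t$. Let $\mathcal M_t=\sum_{1\le j<t}d_j$. Summation by parts gives
$$\sum_{t=1}^{8k-1}\mathbb E|Y_{t+1}-\bar Y_t|=\mathbb E[Y_{8k}\mathcal M_{8k}]-\sum_{t=1}^{8k-1}\mathbb E[(\bar Y_t-Y_t)\mathcal M_t].$$
By (11), $\sum_t\mathbb E|\bar Y_t-Y_t|=O(\eta)$. So (10) bounds the right-hand side by $O(k\Xi\eta)$. This controls the oscillations, and summing (13) controls the $\Delta_t$.

### Step 2. Two independent edges

Take $w$ independent of the walk. The hypotheses of the Claim hold, since $\mathbb EJ_t=O(1/n)=O(\epsilon\eta)$. So $\mathbb E\Delta_t=O(\Xi\eta)$ for some $t$. Removing the indicator $\chi_t$ costs $O(\Xi\eta)$. Hence
$$\sum_{w,x}\hat\pi_w\hat\pi_x\,|\tilde G_{wx}-\tilde G_{w\bar x}|=O(\Xi\eta).$$
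By Lemma 11(3), the symmetry of $\tilde G$, and $p_x+p_{\bar x}=1$,
$$[\zeta,\zeta]=\sum_{w,x}4p_{\bar w}p_{\bar x}\hat\pi_w\hat\pi_x\tilde G_{wx}+O(\omega\eta)=\sum_{w,x}\hat\pi_w\hat\pi_x\tilde G_{wx}+O(\Xi\eta).$$

For live $w$, Lemma 11(2) gives
$$\sum_x\hat\pi_x\tilde G_{wx}=\eta\Big(1+O(\omega)-\sum_{x\text{ dead}}\pi_xG_{wx}\Big).$$
Apply Lemma 11(2) also at each dead $x$. It shows that the last sum, averaged over live $w$, is $O(|S|\eta)=O(\omega)$. Therefore
$$[\zeta,\zeta]=(1+O(\Xi))\,\eta.\tag{15}$$

### Step 3. The two ends of a path

Take $w=\bar a_0$. Put
$$A_t=\mathbb EY_t,\quad B_t=\mathbb EY'_t,\quad c_t=\mathbb E\chi_t\mathbf 1[a_t=a_0],\quad l_t=\mathbb E\chi_t\mathbf 1[a_t=\bar a_0],$$
except that we set $A_0=\bar G$ and $c_0=0$. Then $B_0=O(\theta^2)$ and $l_0=l_1=0$. We have
$$\begin{aligned}A_{t+1}+c_t&\le A_t+O(\omega)(A_{t+1}+B_t),\\ B_{t+1}&\le(1-3\delta)B_t+O(A_{t+1}+l_{t+1}),\\ l_{t+1}&\le(1-4\delta)l_{t-1}+O(c_t)\qquad(t\ge1).\end{aligned}$$

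The first two lines are (11) and (12). For the third, write $a_0=a$, $a_1=\bar b$ and $a_t=b'$, where $a,b,b'$ lie at one node. Summing over $a$ multiplies the stationary probability of the path from $\bar b$ to $b'$ by at most $\sum_aK_{ba}K_{b'a}$. This factor is at most $1-4\delta$ if $b=b'$. Otherwise it is at most $K_{b'b}/(4\delta)$, and $K_{b'b}$ is the probability of the step that closes the path.

Let $A^*=\max_{t\le8k}A_t$ and $c^*=\sum_{t<8k}c_t$. The third line gives $\sum_{t\le8k}l_t=O(c^*)$. The second then gives $B_t=O(\theta^2+A^*+c^*)$. Summing the first gives
$$A_t+\sum_{j<t}c_j\le\bar G+O(\Xi)(\theta^2+A^*+c^*)\qquad(t\le8k).$$
Hence $A^*+c^*=O(\eta)$ and $A_t\le\bar G+O(\Xi\eta)$. The hypotheses of the Claim follow, so (14) holds for $w=\bar a_0$.

Next take $w=a_0$, and mark the corresponding variables by $\circ$. By reversal, $\mathbb E|Y_t^\circ-Y_t|=\mathbb E\Delta_t$. Consequently
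$$\mathbb E\operatorname{osc}^\circ_t=O(\mathbb E\operatorname{osc}_t+\mathbb E\Delta_{t+1}),\qquad\mathbb E\bar Y_t^\circ=O(\eta),\qquad J_t^\circ=J_t .$$
Iterate (13) from $\Delta_1^\circ=O(1)$. For $k\le t\le7k$, this shows that each $\mathbb E\Delta_t^\circ$ is $O(\eta)$ and that their sum is $O(k\Xi\eta)$.

Let $V_t=\chi_t\Gamma_{ef}$, where $e$ and $f$ are the edges of $a_0$ and $a_t$. By Lemma 11(3),
$$V_t\le(1+O(\omega))\max(Y_t,Y'_t,Y_t^\circ,Y_t'^\circ)\le(1+O(\omega))\big(Y_t+\Delta_t+|Y_t^\circ-Y_t|+\Delta_t^\circ\big).$$
We conclude that
$$\mathbb EV_t=O(\eta)\quad(k\le t\le7k),\qquad\sum_{t=k}^{7k}(\mathbb EV_t-\bar G)_+=O(k\Xi\eta).\tag{16}$$

### Step 4. Two walks from one half-edge

Let $\rho_x^i(e)$ be the probability that the walk from $x$ is live at times $0,\dots,i$ and is on $e$ at time $i$. Define
$$\rho_x=\frac1k\sum_{i=2k}^{3k-1}\rho_x^i,\qquad\phi(x)=[\rho_{\bar x},\rho_x],\qquad\phi(x,y)=[\rho_{\bar x},\rho_y].$$
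By reversal and the Markov property,
$$\mathbb E[\rho_{\bar a_0}^i,\rho_{a_0}^j]=\mathbb EV_{i+j},\qquad\mathbb E[\rho_{\bar a_0}^i,\rho_{a_1}^j]=\mathbb EV_{i+j+1}.$$
So (16) gives $\mathbb E\phi(a_0)\le\bar G+O(\Xi\eta)$.

*The function $\phi$ is nearly constant around a node.* Let $d(a_0,a_1)$ be the sign of $\phi(a_0,a_1)-\mathbb E[\phi(a_0,a_1)\mid a_0]$ minus its conditional mean given $a_0$. Then
$$\mathbb E\big|\phi(a_0,a_1)-\mathbb E[\phi(a_0,a_1)\mid a_0]\big|=\frac1{k^2}\sum_{i,j=2k}^{3k-1}\mathbb E\big[V_{i+j+1}\,d(a_i,a_{i+1})\big].$$
Group the terms by $i+j$ and apply (10) and (16). The right-hand side is $O(\Xi\eta)$.

Replacing the conditional mean by $\phi(a_0)$ shifts one averaging window by one step, which costs $O(\eta/k)$. Thus $\mathbb E|\phi(a_0,a_1)-\phi(a_0)|=O(\Xi\eta)$. By reversal, the same holds with $\phi(a_1)$.

Let $o_v$ be the largest difference among the numbers $\phi(b)=\phi(\bar b)$ and $[\rho_{\bar b},\rho_{\bar b'}]$, for distinct $b,b'\in\partial v$. Every transition has stationary probability $\Theta(1/n)$, so
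$$\frac1n\sum_vo_v=O(\Xi\eta).\tag{17}$$

*Two independent walks separate quickly.* For $a\in\partial v$,
$$[\rho_a^i,\rho_a^j]\le\sum_{b,b'\in\partial v}K_{ab}K_{ab'}[\rho_{\bar b}^{i-1},\rho_{\bar b'}^{j-1}].\tag{18}$$
Let $q_{ij}$ be the $\hat\pi$-average of the left-hand side. Separating $b=b'$ from $b\ne b'$ gives
$$q_{ij}\le(1-4\delta)q_{i-1,j-1}+O(\mathbb EV_{i+j-1}).$$
After $k$ iterations, $q_{ij}=O(\eta)$ for $2k\le i,j\le3k$.

Put $u(a)=([\rho_a,\rho_a]-\phi(a))_+$. Average (18) over $i$ and $j$, treating the terms with $i=2k$ or $j=2k$ separately. This gives
$$u(a)\le(1-4\delta)\sum_bK_{ab}\,u(\bar b)+o_v+\frac2k[\rho_a^{2k},\rho_a].$$
By stationarity and (17), $\mathbb Eu(a_0)=O(\Xi\eta)$. Hence
$$\sum_a\hat\pi_a[\rho_a,\rho_a]\le\bar G+O(\Xi\eta).\tag{19}$$

*Conclusion.* Let $\bar\rho=\sum_a\hat\pi_a\rho_a$. Then $\bar\rho\le\zeta$, $\ \|\zeta-\bar\rho\|_1=O(\Xi)$, and every entry of $\Gamma\zeta$ is $O(\eta)$. Since $\Gamma$ is positive semidefinite, (15) gives
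$$\sum_a\hat\pi_a[\rho_a,\rho_a]\ \ge\ [\bar\rho,\bar\rho]\ \ge\ [\zeta,\zeta]-2[\zeta-\bar\rho,\zeta]\ \ge\ (1-O(\Xi))\,\eta .$$
Together with (19), this proves (9). Proposition 9 and Theorem 1 follow. ∎

## 8. Covers with a small partition function

### Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound we average over covers without short cycles. Constants now depend on $\mathsf N$, and we may take $M$ large.

Let $d$ be the maximum degree, and let $\ell_0$ be the largest even integer with $d^{\ell_0}\le M^{1/10}$. A cycle is **short** if its length is at most $\ell_0$. Let $\Omega_j$ be the event that a cover has exactly $j$ short cycles.

**Types.** Choose the matchings of the cover independently and uniformly. Assign a local configuration to every node copy. The assignment can be consistent with some cover only if its empirical laws form a point $\alpha$ of the LMP. Let $\mathbb P_\alpha$ be the law of the cover conditioned on consistency with one fixed assignment of type $\alpha$. Under $\mathbb P_\alpha$, each matching is uniform among those that preserve the assigned edge values.

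By (1),
$$\frac{\mathbb E[Z\mathbf 1_{\Omega_0}]}{Z_B^M}=\sum_\alpha w(\alpha)\,\mathbb P_\alpha(\Omega_0),\qquad w(\alpha)=\frac{\prod_v\operatorname{Mult}(M\alpha_v;\beta_v)}{\prod_e\operatorname{Mult}(M\alpha_e;\beta_e)},\tag{20}$$
where $\operatorname{Mult}$ denotes a multinomial probability.

By (2) and connectedness, the only dependency among the $n$ consistency equations is their sum. So the LMP has dimension $D_0=\sum_v(|\mathcal X_v|-1)-n+1$. For $\|\alpha-\beta\|\le M^{-1/3}$, Stirling's formula and Lemma 5 give
$$w(\alpha)=O\big(M^{-(D_0-1)/2}e^{-cM\|\alpha-\beta\|^2}\big).$$
Types are $1/M$-separated in a space of dimension $D_0$, so these weights sum to $O(\sqrt M)$. The other types have total weight at most $M^{O(1)}e^{-cM^{1/3}}$. From now on let $\|\alpha-\beta\|\le M^{-1/3}$.

**Expected numbers of short cycles.** A potential cycle of length $\ell$ can be rooted and directed in $2\ell$ ways. Each choice projects to a closed, cyclically non-backtracking walk in $\mathsf N$.

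In the uniform model, each such walk has $1+O(\ell^2/M)$ expected lifts to cycles. Under $\mathbb P_\alpha$, sum over the edge values along the walk. Up to a factor $1+O(\ell M^{-1/3})$, the expected number of lifts is the trace of the product of the $2\times2$ stochastic matrices $\beta_v(x_{e'}\mid x_e)$. These matrices have determinants $-K_{ab}$, and $\ell$ is even. So the trace is $1+\prod K_{ab}$.

Let $\lambda$ and $\lambda_\alpha$ be the expected numbers of short cycles in the two models. Both are $O(M^{1/10})$, and
$$\lambda_\alpha-\lambda=\sum_{\ell\le\ell_0}\frac{\operatorname{tr}W^\ell}{2\ell}+o(1)\ \ge\ \frac12\log\ell_0-O(1).\tag{21}$$
Here $W$ is the fixed stochastic matrix of $\mathsf N$. It has eigenvalue $1$, and every eigenvalue different from $1$ contributes a bounded amount.

**The uniform model.** To *force* a potential cycle $C$, insert its edges one at a time, exchanging partners within the relevant matching. In either model, this turns the law of the cover into its law conditioned on containing $C$. Forcing never destroys a cycle that is node-disjoint from $C$.

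So the lopsided local lemma [Erdős and Spencer, 1991] applies, with two cycles adjacent when they share a node. It states that $\mathbb P(\Omega_0)\ge\prod_C(1-y_C)$ if $\mathbb P(C)\le y_C\prod_{C'\sim C}(1-y_{C'})$ for all $C$. The neighbors of $C$ have total probability $O(\ell_0M^{-9/10})$. We may therefore take $y_C=(1+M^{-1/2})\mathbb P(C)$, and obtain
$$\mathbb P(\Omega_0)\ge(1-o(1))e^{-\lambda}.\tag{22}$$

**The conditioned model.** Take a cover in $\Omega_j$ with $j\le M^{1/5}$. Call a potential short cycle $C$ **spread** if its nodes are at distance more than $2\ell_0$ from each other and from all short cycles.

For a fixed base walk and fixed edge values, each node of $C$ ranges over $\Theta(M)$ copies, of which $O((j+1)\ell_0M^{1/5})$ are excluded. So the spread cycles carry total probability at least $(1-O(M^{-1/2}))\lambda_\alpha$.

Forcing a spread cycle keeps the existing short cycles. The new edges form $C$ and a matching disjoint from $C$. No surviving old path of length less than $\ell_0$ joins two endpoints of new edges: such a path would bring two nodes of $C$ close together, or give an old short cycle through a node of $C$. Hence $C$ is the only new short cycle, and
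$$(j+1)\,\mathbb P_\alpha(\Omega_{j+1})\ge(1-O(M^{-1/2}))\,\lambda_\alpha\,\mathbb P_\alpha(\Omega_j).$$
Iterating and summing over $j\le M^{1/5}$ gives $\mathbb P_\alpha(\Omega_0)\le(1+o(1))e^{-\lambda_\alpha}$.

Combining this with (20)–(22), we obtain
$$Z_{\min,M}\le\mathbb E[Z\mid\Omega_0]=O\big(\sqrt{M/\ell_0}\big)\,Z_B^M=O\big(\sqrt{M/\log M}\big)\,Z_B^M.\qquad∎$$

### Proof of Theorem 3

The lower bound is $Z\ge Z_B$ for the cover. By Lemma 6(1) with $\theta=0$, the variables in one class are jointly independent under $\beta_v$.

Let $M=2q$. Arrange the node copies in layers indexed by $\mathbb Z/q\mathbb Z$, with two copies of each node in each layer. In one copy, call the first class *inputs* and the second *outputs*. In the other, exchange these roles. For each edge $e=uv$, join the copy of $u$ in layer $j$ at which $e$ is an output to the copy of $v$ in layer $j+1$ at which $e$ is an input. Do the same with $u$ and $v$ exchanged.

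Every edge of this cover is an input at exactly one end. By (1) and independence,
$$g/Z_B^M=\prod_{\text{node copies}}\beta_v(\text{outputs}\mid\text{inputs}).$$
So $Z/Z_B^M$ is the trace of the $q$-th power of a stochastic matrix of order $4^n$, and is at most $4^n$. For odd $M$, add a disjoint copy of $\mathsf N$. ∎

### Proof of Corollary 4

**Part 1.** Join two nodes by $d$ edges, and require exactly $r$ ones at each node. This S-FG has a positive fixed point with uniform node beliefs and covariances $-r(d-r)/(d^2(d-1))$. Its Bethe partition function is the expression in square brackets. By König's edge-coloring theorem, its covers are exactly the $d$-regular bipartite multigraphs. Apply Theorem 2, and note that the covers used for the upper bound are simple for large $M$.

**Part 2.** Let $X_a$ indicate that an edge points out of the node of $a$, and let $\mu_v$ be uniform on the subsets of size $d_v/2$. The uniform Eulerian orientation serves as $\nu_0$. Sections 5–7 give $\Phi(\mathbf 0)\ge\frac12\log(n/\log n)-O_d(1)$. Here $\Phi(\mathbf 0)$ is the logarithm of the number of Eulerian orientations divided by $\prod_v\binom{d_v}{d_v/2}2^{-d_v/2}$. ∎

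## 9. Future work and connection to other works

### Future work

- Theorems 2 and 3 leave open the intermediate case in which some covariances at a node vanish, but the correlated pairs at some node contain an odd cycle.
- The constant in Theorem 1 depends on $\delta$. It would be useful to have a version for unbounded degrees, with $\sum_e\pi_e$ in place of $n$.

### Connection to other works

- **Gluing edges.** Stability-preserving edge contraction underlies [Straszak and Vishnoi, 2019], [Anari and Oveis Gharan, 2021] and [Chertkov et al., 2018]. Lemma 8 is a continuous form of that idea. Proposition 9 supplies the rate at which it gains.
- **Walks and covers.** Non-backtracking walks weighted by belief correlations appear in [Watanabe and Fukumizu, 2009]. The sum over types follows [Vontobel, 2013] and [Greenhill et al., 2010]. The switching argument follows the method of [McKay et al., 2004].
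- **The logarithm.** A factor $(\log n)/n$ occurs in the bound of [McKay, 1983] on spanning trees of regular graphs. That bound suggested the order of magnitude proved here.
- **Other bounds.** [Csikvári, 2017] determines the polynomial correction for matchings that leave a positive fraction of the vertices uncovered. Corollary 4(2) strengthens [Schrijver, 1983], which [Srimani et al., 2026] improve for regular graphs in terms of cycle counts. The *largest* ratio $Z/Z_B$ for permanents is studied in [Anari and Rezaei, 2019] and [Dong and Jain, 2026].

## Selected references

Anari, N. and Oveis Gharan, S. (2021). A generalization of permanent inequalities and applications in counting and optimization. *Adv. Math.*, 383:107657.

Anari, N. and Rezaei, A. (2019). A tight analysis of Bethe approximation for permanent. *Proc. FOCS*.

Borcea, J., Brändén, P., and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567.

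Brändén, P. (2007). Polynomials with the half-plane property and matroid theory. *Adv. Math.*, 216:302–320.

Chertkov, M., Chernyak, V., and Maximov, Y. (2018). Gauges, loops, and polynomials for partition functions of graphical models. arXiv:1811.04713.

Csikvári, P. (2017). Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. *J. Eur. Math. Soc.*, 19.

Dong, D. and Jain, V. (2026). Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017.

Erdős, P. and Spencer, J. (1991). Lopsided Lovász local lemma and Latin transversals. *Discrete Appl. Math.*, 30.

Greenhill, C., Janson, S., and Ruciński, A. (2010). On the number of perfect matchings in random lifts. *Combin. Probab. Comput.*, 19.

Güler, O. (1997). Hyperbolic polynomials and interior point methods for convex programming. *Math. Oper. Res.*, 22.

Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 15.

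Huang, Y. and Vontobel, P. O. (2024). The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials. *Proc. ISIT*.

Lieb, E. H. and Sokal, A. D. (1981). A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Comm. Math. Phys.*, 80.

McKay, B. D. (1983). Spanning trees in regular graphs. *European J. Combin.*, 4.

McKay, B. D., Wormald, N. C., and Wysocka, B. (2004). Short cycles in random regular graphs. *Electron. J. Combin.*, 11:R66.

Schrijver, A. (1983). Bounds on the number of Eulerian orientations. *Combinatorica*, 3.

Schrijver, A. (1998). Counting 1-factors in regular bipartite graphs. *J. Combin. Theory Ser. B*, 72.

Schrijver, A. and Valiant, W. G. (1980). On lower bounds for permanents. *Indag. Math.*, 42.

Srimani, S., Verstraete, J., and Yang, J. (2026). Counting Eulerian orientations in regular graphs. arXiv:2611.29726.

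Straszak, D. and Vishnoi, N. K. (2019). Belief propagation, Bethe approximation, and polynomials. *IEEE Trans. Inf. Theory*, 65:4353–4363.

Vontobel, P. O. (2013). Counting in graph covers: a combinatorial characterization of the Bethe entropy function. *IEEE Trans. Inf. Theory*, 59.

Voorhoeve, M. (1979). A lower bound for the permanents of certain (0,1)-matrices. *Indag. Math.*, 41.

Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *Adv. Neural Inf. Process. Syst.*, 22.
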